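# Necessary and Sufficient LMIs and ETH-Tight Complexity for Regular $H_\infty$ State Feedback with Arbitrarily Many Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convex conditions for $H_\infty$ state-feedback synthesis of multi-delay systems are sufficient, and their size grows with the number $K$ of delays. We give a family of linear matrix inequalities (LMIs) which is necessary and sufficient, and which yields feedback gains on the last $\tau_K$ time units of the state. Suppose that the control feedthrough has full column rank and that the data and their regularity constants are bounded by $M$. Then a performance level with margin $\mu$ is certified by an LMI of order $(n+p)M^{O(1)}\log^2(M/\mu)$, where $n$ and $p$ count states and controls. This order does not depend on the number or the values of the delays. Under the same assumptions, the LMI and the controller can be computed in time $\exp\big(O(\sqrt{\log(2K)\log(1/\mu)})\big)$, up to a factor polynomial in the input length, $M$ and $\log(1/\mu)$. Under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a constant, and computing the optimal level to a prescribed number of digits is #P-hard. Without the rank assumption the LMIs remain exact, with order polynomial in $M/\mu$ and independent of $K$.

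**Index Terms:** Delay systems, LMIs, controller synthesis, computational complexity.

## I. Introduction

A system with several delays,
$$
\begin{aligned}
\dot x(t)&=\sum_{i=0}^K A_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
y(t)&=\sum_{i=0}^K C_ix(t-\tau_i)+D_1w(t)+D_2u(t),
\end{aligned}\tag{1}
$$
is usually modeled with one transport equation for each delay. Here $x\in\mathbb R^n$, $u\in\mathbb R^p$, and time is scaled so that $0=\tau_0<\dots<\tau_K\le1$. The matching feedback law is
$$
u(t)=K_0x(t)+\sum_{i=1}^K K_{1i}x(t-\tau_i)+\int_{-\tau_K}^0K_2(\theta)x(t+\theta)\,d\theta,\qquad K_2\in L_1.\tag{2}
$$

Peet [1, Theorem 12] showed that feasibility of a certain LMI yields a controller (2) with $\|y\|_{L_2}\le\gamma\|w\|_{L_2}$. His examples suggest that little is lost, but no converse or error bound is proved. Moreover, each delay contributes its own block of variables, and the reported practical limit is $nK<50$.

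Later synthesis conditions, based on partial integral equations [2] or on Krasovskii functionals [3], cover more general systems. They too are stated as sufficient conditions and grow with $K$. Necessity, with an order estimate, is known for Legendre-based stability LMIs with one delay [4]. Operator Riccati equations characterize the optimum [5], and their approximations converge under suitable hypotheses [6]. A spectral discretization of one history interval has order independent of $K$, but it does not by itself certify the closed loop. With several delays its observed convergence is only algebraic, even for the $H_2$ norm [7]. Known hardness results, such as [8], concern stability for all values of the delays.

Slow convergence comes from high frequencies, where no rational function is close to a delay. Our approach is to remove this part of the plant exactly before approximating anything. A causal change of variables absorbs it into the quadratic supply rate (Section IV). What remains has a rational model of very small error (Section V). Sections VI and VII transfer solutions in both directions, and show that the controller needs no memory beyond $\tau_K$.

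This gives the following results when $D_2$ has full column rank and $\gamma>|D_1|$. The data bound $M$ and the margin $\mu$ are defined in Section III.

- Feasibility of an LMI of order $(n+p)M^{O(1)}\log^2(M/\mu)$ yields a controller (2) with gain below $\gamma$. The LMI is feasible whenever any linear state feedback, static or dynamic, achieves $\gamma$ with margin $\mu$ (Theorem 10).
- Synthesis takes time $\exp\big(O(\sqrt{\log(2K)\log(1/\mu)})\big)$, up to polynomial factors (Theorem 12).
- Under ETH, that exponent cannot be improved by more than a constant factor (Theorem 13).

Corollary 11 drops the rank assumption at the price of a polynomial order.

Several ingredients are classical. These are loop shifting [9], the removal of a small infinite-dimensional feedthrough in sampled-data control [10], factorization near the identity [11], $J$-spectral factorization [12], Laguerre models [13], model transformations [14], and meshes which follow propagated discontinuities [15]. To our knowledge, the reduction assembled from them and the two complexity bounds are new.

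Our LMI is different from that of [1]. Its coefficients depend on $\gamma$ and require a preliminary computation. The constants are large, and we make no claim about practical running times.

### A. Notation

$|\cdot|$ is the Euclidean or spectral norm. $\mathcal H$ is the set of matrix functions which are analytic for $\operatorname{Re}s>0$, real for real $s$, and continuous on the closed right half-plane including $\infty$. Its norm is $\|\cdot\|_\infty$, and $\mathcal H_0$ consists of the elements vanishing at $\infty$.

We write $f^*(s)=f(-s)^T$, $A(s)=\sum A_ie^{-s\tau_i}$ and $C(s)=\sum C_ie^{-s\tau_i}$. The *kernel* of a transfer function is its inverse Laplace transform. For $v=(u,w)$ we set $J=\operatorname{diag}(I,-I)$ and $|v|_J^2=|u|^2-|w|^2$. The letter $c$ denotes absolute constants, which may change from line to line.

A closed loop (1), (2) is exponentially stable if and only if its characteristic matrix is nonsingular for $\operatorname{Re}s\ge0$ [16].

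## II. The Synthesis LMI for ODEs

Consider $\dot\xi=\mathbf A\xi+\mathbf Bv$ with $\mathbf B=[\mathbf B_2,\mathbf B_1]$, and the form
$$q_1(\xi,v)=\xi^*Q\xi+|v+J\mathbf N^T\xi|_J^2 .$$
Assume that $Q\succ0$ and that $q_1\ge0$ when $w=0$. Define
$$\hat A=\mathbf A-\mathbf BJ\mathbf N^T,\qquad S=\mathbf BJ\mathbf B^T,\qquad \mathcal R(P)=\hat AP+P\hat A^T+PQP-S .$$
For $P\succ0$, let $X=P^{-1}$ and $F=[F_u;F_w]=-J(\mathbf B^TX+\mathbf N^T)$. Completing the square gives
$$
2\operatorname{Re}\xi^*X(\mathbf A\xi+\mathbf Bv)+q_1(\xi,v)=|v-F\xi|_J^2+\xi^*X\mathcal R(P)X\xi.\tag{3}
$$
Testing with an eigenvector shows that every symmetric $P$ with $\mathcal R(P)\preceq0$ satisfies
$$\lambda_{\min}(Q)|P|^2\le2|\hat A||P|+|S|.\tag{4}$$
We also use the elementary implication
$$
\Delta\succeq0,\quad H^T\Delta+\Delta H\preceq-\eta I\quad\Longrightarrow\quad|(sI-H)^{-1}|\le2|\Delta|/\eta\quad(\operatorname{Re}s\ge0).\tag{5}
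$$

The first lemma is a version of the fact that dynamic state feedback is no better than static state feedback [17].

**Lemma 1.** Let $\Xi,U,\Xi_0,U_0\in\mathcal H_0$ satisfy $(sI-\mathbf A)\Xi-\mathbf B_2U=\mathbf B_1$ and $(sI-\mathbf A)\Xi_0-\mathbf B_2U_0=I$. Let $\alpha>0$ and put $\xi=\Xi w+\alpha\Xi_0\theta$ and $u=Uw+\alpha U_0\theta$. Suppose that $q_1(\xi,v)-|\theta|^2$ is negative definite in $(w,\theta)$ at every point of $i\mathbb R\cup\{\infty\}$. Then $\mathcal R(P)+\alpha^2I\preceq0$ for some $P\succ0$.

*Proof.* The second identity and the Hautus test give a matrix $F_0$ with $\mathbf A+\mathbf B_2F_0$ Hurwitz. The map from $(w,\theta)$ to $u-F_0\xi$ lies in $\mathcal H_0$. Replace it by a stable, strictly proper rational function which is close enough to preserve negativity.

This gives a stable finite-dimensional system with state $\sigma=(\xi,\xi_c)$, in which $u$ is a linear function of $\sigma$ and $\dot\xi=\mathbf A\xi+\mathbf Bv+\alpha\theta$. The strict KYP lemma [18] gives a symmetric $\mathbf X$ such that $2\sigma^T\mathbf X\dot\sigma+q_1-|\theta|^2$ is negative definite in $(\sigma,w,\theta)$. Taking $w=0$ and $\theta=0$ shows that $\mathbf X\succ0$.

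Let $P$ be the leading block of $\mathbf X^{-1}$. Given $\xi$, choose $\sigma=\mathbf X^{-1}(X\xi,0)$, whose first block is $\xi$. Choose also $w=F_w\xi$ and $\theta=\alpha X\xi$. Then (3) gives $\xi^TX(\mathcal R(P)+\alpha^2I)X\xi\le0$. ∎

**Lemma 2.** Suppose that $P\succ0$ and $\mathcal R(P)+\eta I\preceq0$ with $\eta>0$. Then $\mathcal R\preceq0$ has a greatest solution $Y$, and $\mathcal R(Y)=0$. If $F$ is formed from $X=Y^{-1}$, then
$$|(sI-\mathbf A-\mathbf BF)^{-1}|\le2|Y|^2|X|/\eta\qquad(\operatorname{Re}s\ge0).$$

*Proof.* Since $Q\succ0$, the pair $(-\hat A^T,Q)$ is controllable. The first assertion is then the maximal solution theorem for Riccati inequalities [19, Section 9.1].

Put $H=\hat A+YQ$ and $\Delta=Y-P\succeq0$. We have $\mathcal R(P)=-H\Delta-\Delta H^T+\Delta Q\Delta$, so (5) applies to $-H^T$. Finally, $\mathcal R(Y)=0$ gives $\mathbf A+\mathbf BF=\hat A-SX=-YH^TX$. ∎

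## III. The Multi-Delay Problem and Its Normal Form

We compare against all closed-loop responses. Consider functions in $\mathcal H_0$ such that
$$
(sI-A)\Phi_x-B_2\Phi_u=B_1,\qquad(sI-A)\Phi^0_x-B_2\Phi^0_u=I,\tag{6}
$$
and let $T=C\Phi_x+D_2\Phi_u+D_1$. Define $\gamma_*=\inf\|T\|_\infty$, with $\gamma_*=\infty$ if (6) has no solution. Every stabilizing controller (2) gives a solution of (6), as does every proper dynamic linear state feedback which stabilizes exponentially.

The level $\gamma$ has **margin** $\mu\in(0,\frac12]$ if (6) has a solution with $\|T\|_\infty\le\gamma-\mu$ whose four functions have norm at most $1/\mu$. Every $\gamma>\gamma_*$ has some margin.

Except in Corollary 11, we assume that $D_2$ has full column rank and that $\gamma>|D_1|$. We let $M\ge2$ be an integer which bounds
$$
\sum|A_i|,\quad\sum|C_i|,\quad|B_j|,\quad|D_j|,\quad\gamma,\quad\frac1{\sigma_{\min}(D_2)},\quad\frac1{\gamma-|D_1|}.\tag{7}
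$$

Under the usual additional hypotheses, the margin is essentially $\gamma-\gamma_*$. Suppose the plant is stabilizable and has no invariant zeros on the imaginary axis. Then there is $\kappa\ge1$ which bounds some pair $\Phi_x^0,\Phi_u^0$ and satisfies
$$
|x|+|u|\le\kappa\big(|(i\omega I-A(i\omega))x-B_2u|+|C(i\omega)x+D_2u|\big)\tag{8}
$$
for all $\omega,x,u$. It follows that each $\gamma\in(\gamma_*,M]$ has margin $\min\{(\gamma-\gamma_*)/2,\,1/(3\kappa M)\}$.

We now remove the feedthrough terms, following [9]. Let
$$\Delta_1=(\gamma^2I-D_1^TD_1)^{1/2},\qquad\Delta_2=(I-\gamma^{-2}D_1D_1^T)^{-1/2}.$$
Write $\Delta_2D_2=U\Delta_3$ with $U^TU=I$ and $\Delta_3\succ0$. With $y_0=Cx+D_2u$, set
$$
\bar w=\Delta_1w-\Delta_1^{-1}D_1^Ty_0,\qquad\bar u=U^T\Delta_2y_0,\qquad\bar C=(I-UU^T)\Delta_2C .
$$
Then
$$|y|^2-\gamma^2|w|^2=|\bar Cx|^2+|\bar u|^2-|\bar w|^2.\tag{9}$$
Solving for $u$ and $w$ turns the state equation into $sx=\bar A(s)x+\bar B_2\bar u+\bar B_1\bar w$, with the same delays. Controllers (2) for $u$ correspond bijectively to controllers (2) for $\bar u$.

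For $\varepsilon\in(0,\frac12]$, the **normal form** is the plant with data
$$
\bar A,\qquad\bar B_2,\qquad B_{1\varepsilon}=(1+2\varepsilon)(\bar B_1\bar B_1^T+\varepsilon^2I)^{1/2},\qquad C_\varepsilon=\begin{bmatrix}\bar C\\\varepsilon I\end{bmatrix},
$$
and regulated output $(C_\varepsilon x,\bar u)$. Its data are bounded by $M^c$, in the sense of the sums in (7).

**Lemma 3.** Let $\varepsilon=(\mu/M)^c$ for a sufficiently large absolute constant $c$.

(a) If a controller (2) stabilizes the normal form with gain at most $1+\varepsilon$, then the corresponding controller stabilizes (1) with gain less than $\gamma$.

(b) If $\gamma$ has margin $\mu$, then for the normal form the first equation of (6) has a solution with gain at most $1-\varepsilon$.

*Proof.* (a) We have $\bar B_1=B_{1\varepsilon}O$ with $|O|\le1/(1+2\varepsilon)$. The closed-loop map from $\bar w$ to $(\bar Cx,\bar u)$ therefore has norm less than one on $\operatorname{Re}s\ge0$. By (9), every solution of the original closed loop at such an $s$ satisfies $|y|^2-\gamma^2|w|^2\le-a|\bar w|^2$, for a fixed $a>0$.

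If $w=0$, then $\bar w=0$ and hence $x=0$. This proves stability. The gain bound follows because $|w|$ is at most a constant times $|\bar w|$.

(b) Put $(x,u)=\Phi w+\Phi^0\theta$ and $T^0=C\Phi^0_x+D_2\Phi_u^0$. Then
$$\Delta_1\bar w=(\gamma^2I-D_1^TT)w-D_1^TT^0\theta .$$
The coefficient of $w$ has an inverse in $\mathcal H$ of norm at most $M^2$. Hence $x$ and $\bar u$ are $\mathcal H_0$-functions of $(\bar w,\theta)$, and they solve the barred equation with $\theta$ added to its right side.

On the axis, $|y|\le(\gamma-\mu)|w|+|T^0\theta|$. So (9) gives, for some $a=(\mu/M)^{c'}$,
$$
|\bar Cx|^2+|\bar u|^2\le(1-a)|\bar w|^2+|\theta|^2/a,\qquad|x|^2\le(|\bar w|^2+|\theta|^2)/a .
$$
Given a disturbance $\hat w$ of the normal form, take
$$(\bar w,\theta/\varepsilon)=(1+2\varepsilon)[\bar B_1,\varepsilon I]^T(\bar B_1\bar B_1^T+\varepsilon^2I)^{-1/2}\hat w .$$
This vector has norm $(1+2\varepsilon)|\hat w|$, and $\bar B_1\bar w+\theta=B_{1\varepsilon}\hat w$. For $\varepsilon\le a/12$ we obtain
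$$|C_\varepsilon x|^2+|\bar u|^2\le(1-a/2)(1+2\varepsilon)^2|\hat w|^2\le(1-\varepsilon)^2|\hat w|^2.\qquad∎$$

**Conventions for Sections IV–VII.** We work with the normal form and write $A$, $B=[B_2,B_1]$ and $C$ for its data. The integer $M\ge2$ now bounds $\sum|A_i|$, $|B|$ and $\sum|C_i|$. Thus $B_1$ is square and $|B_1^{-1}|\le1/\varepsilon$. For $\zeta=(x,u,w)$, define
$$
\mathcal N=[sI-A,\,-B],\qquad\Pi=\operatorname{diag}(C^*C,J),\qquad q(\zeta)=\zeta^*\Pi\zeta .
$$
The parameters of the construction are
$$
r=\lceil c_1\log(M/\varepsilon)\rceil,\quad\Omega=100M^2r,\quad d=25\Omega r,\quad\delta=2^{-r/2},\quad\Lambda=Mr/\varepsilon .
$$
We write $a\lesssim b$, or $a=O(b)$, if $|a|\le\Lambda^cb$ for an absolute constant $c$ that does not depend on $c_1$. The constant $c_1$ is chosen last, so $\delta$ is smaller than any required power of $1/\Lambda$.

## IV. An Exact Change of Variables

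Define
$$
\rho=\frac\Omega{\Omega+s},\qquad z=2\rho-1=\frac{\Omega-s}{\Omega+s},\qquad\varphi=\rho^r,\qquad\psi=\frac{1-\varphi}s=\frac1\Omega\sum_{j=1}^r\rho^j .
$$

### A. An Algebra of Transfer Functions

Let $\Sigma_\ell$ be the set of sums of $\ell$ elements of $\{0,\pm\tau_1,\dots,\pm\tau_K\}$, with $\Sigma_0=\{0\}$. An *atom* of order $j+k$ is a function
$$\rho^j(\rho^*)^ke^{-\sigma s},\qquad j,k\ge0,\quad\sigma\in\Sigma_{j+k}.$$
Its *weight* is $(1-1/\Omega)^{-j-k}e^{|\sigma|}$. Its kernel is a probability measure, and the weight bounds the integral of $e^{|t|}$ against that measure.

Let $\mathfrak A$ consist of the series $f=\sum f_aa$ over atoms, with real matrix coefficients and finite norm $\|f\|=\inf\sum|f_a|\operatorname{weight}(a)$. The infimum is over all representations. Products and adjoints of atoms are atoms, so $\mathfrak A$ is a Banach algebra with isometric involution. An element with causal kernel belongs to $\mathcal H$ and is bounded by its norm on $\operatorname{Re}s\ge-1$.

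If $f$ has no constant term, let $[f]_+$ be the transform of its kernel restricted to $t>0$. Then
$$\|[f]_+\|\le2\|f\|.\tag{10}$$
Indeed, the kernel of an atom is the law of $\sigma+\mathsf t_j-\mathsf t'_k$, where $\mathsf t_j$ and $\mathsf t_k'$ are arrival times of independent Poisson processes of rate $\Omega$. If $\sigma\le0$, lack of memory shows that its causal part is $\sum_{i=1}^jp_i\rho^i$, with $p_i\ge0$ and $\sum p_i\le1$. If $\sigma>0$, the same argument applies to the anticausal part, which we subtract from the atom.

### B. Absorbing the High Frequencies

Our choice of $\Omega$ gives $\|\psi A\|,\|\psi B\|,\|\psi C\|\le3/(100M)$. Hence
$$R=(I-\psi A)^{-1},\qquad E=\psi CRB$$
are causal, with $\|R-I\|\le1/60$ and $\|E\|\le1/32$.

**Lemma 4.** The equation $V=[E^*E-V^*JV]_+$ has a solution without constant term and with $\|V\|\le1/100$. The function $W=I+JV$ and its inverse are causal, $\|W^{\pm1}-I\|\le1/99$, and $W^*JW=J+E^*E$.

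*Proof.* By (10), the right side maps the ball of radius $1/100$ into itself, with Lipschitz constant at most $1/25$. Since $E^*E-V^*JV$ is self-adjoint and has an integrable kernel, it equals $V+V^*$. This is the stated factorization. ∎

Introduce new variables $\zeta'=(\chi,v')$, with $v'=(u',w')$, through $\zeta=\mathcal U_0\zeta'$, where
$$
\mathcal U_0=\begin{bmatrix}R&R\psi BW^{-1}\\0&W^{-1}\end{bmatrix},\qquad
\mathcal U_0^{-1}=\begin{bmatrix}I-\psi A&-\psi B\\0&W\end{bmatrix}.
$$
The relations $s\psi=1-\varphi$ and $R-I=\psi AR$ give
$$
\mathcal N\mathcal U_0=[sI,0]-G_0,\qquad G_0=\varphi\,[RA,\;RBW^{-1}].\tag{11}
$$
Put $\mathsf C_0=CR$ and $\mathsf E_0=EW^{-1}$. Since $Cx=\mathsf C_0\chi+Ev$, Lemma 4 gives, on the axis,
$$
q(\mathcal U_0\zeta')=\zeta'^*\Pi_0\zeta'-2|w'|^2,\qquad
\Pi_0=\begin{bmatrix}\mathsf C_0^*\mathsf C_0&\mathsf C_0^*\mathsf E_0\\\mathsf E_0^*\mathsf C_0&I\end{bmatrix}.\tag{12}
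$$
No approximation has been made so far. The delays now appear only in terms which contain the low-pass filter $\varphi$ or its output $\chi$.

## V. A Finite-Dimensional Model

We call $\{i\omega:|\omega|\le\Omega\}$ the *band*. On the rest of the axis, $|\varphi|\le\delta$.

Let $f$ be bounded and analytic on $\operatorname{Re}s>-1$, with expansion $f=\sum f_kz^k$. Put $n_0=4\Omega$ and $m_j=\max\{0,\min\{1,2-j/r\}\}$. Define
$$
\mathsf Pf=\sum_{k\le6n_0r}\pi_kf_kz^k,\qquad\pi_k=\sum_jm_j\binom kj n_0^{-j}(1-1/n_0)^{k-j}.
$$

**Lemma 5.** The map $\mathsf P$ fixes constants. If $|f|\le1$ on $\operatorname{Re}s>-1$, then $\|\mathsf Pf\|_\infty\le4$, and $|f-\mathsf Pf|\le2^{1-r}$ on the band.

*Proof.* Regard $f$ as a function of $z$. For $|z|\le1$ and $|t|<1$, let
$$g(t)=f\big(z(1-1/n_0+t/n_0)\big)=\sum g_jt^j .$$
Then $\sum_k\pi_kf_kz^k=\sum_jm_jg_j$. The right side is twice one Fejér mean of $g$ minus another, so its norm is at most 3.

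On the band, $|z|=1$ and $|1+z|\ge\sqrt2$. For $|t|<2$, the argument $z'$ of $f$ then satisfies $|z'|\le1+1/n_0$ and $|1+z'|\ge1$. The corresponding value of $s$ has real part
$$\Omega\,\frac{1-|z'|^2}{|1+z'|^2}\ge-\frac34 .$$
Thus $|g_j|\le2^{-j}$, and $|f(z)-\sum m_jg_j|\le2^{-r}$.

Finally, $m_j\le2^{2r-j}$ gives $\pi_k\le4^re^{-k/(2n_0)}$. The terms with $k>6n_0r$ therefore contribute at most $2n_04^re^{-3r}\le2^{-r}$. ∎

Define
$$
G_1=\varphi\,\mathsf P[RA,\;RBW^{-1}],\qquad\mathsf C_1=\mathsf P\mathsf C_0,\qquad\mathsf E_1=\mathsf P\mathsf E_0 .
$$
These are polynomials in $z$ of degree at most $d$. All estimates below remain valid if the three outputs of $\mathsf P$ are rounded with error at most $\delta$.

Form $\Pi_1$ from $\mathsf C_1$ and $\mathsf E_1$ as in (12), and set
$$\mathcal N_1=[sI,0]-G_1,\qquad q_1(\zeta')=\zeta'^*\Pi_1\zeta'-2|w'|^2 .$$
We have $\|\mathsf E_1\|_\infty\le1/4$. The last rows of $\mathsf C_1$ are $\varepsilon\mathsf PR$, so $|\mathsf C_1\chi|\ge0.9\varepsilon|\chi|$. Consequently, on the axis,
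$$\Pi_1\succeq\tfrac12\operatorname{diag}(\varepsilon^2I,I).\tag{13}$$

**Lemma 6.** There is $\mathcal U\in\mathcal H$ with $\mathcal U(\infty)=I$, $\|\mathcal U-I\|_\infty\le1/10$, $\|\mathcal U-\mathcal U_0\|_\infty\lesssim\delta$ and $\mathcal N\mathcal U=\mathcal N_1$. Moreover, for real $\omega$ and $\zeta'\in\ker\mathcal N_1(i\omega)$,
$$q(\mathcal U\zeta')=q_1(\zeta')+O(\delta)|\zeta'|^2.\tag{14}$$

*Proof.* Lemma 5 on the band, and $|\varphi|\le\delta$ off it, give $\|G_1-G_0\|_\infty\lesssim\delta$. Set
$$\mathcal U=\mathcal U_0+[0;0;B_1^{-1}](G_1-G_0).$$
The first assertions follow from (11) and the norm bounds of Section IV.

By (12), it remains to bound $\zeta'^*(\Pi_0-\Pi_1)\zeta'$. On the band, use Lemma 5. Off the band, $|\chi|=|G_1\zeta'|/|\omega|\lesssim\delta|\zeta'|$, and the lower right block of $\Pi_0-\Pi_1$ is zero. ∎

To realize the model, write $G_1=\sum G_{1,k}z^k$. Take the state $\xi=(\chi,\xi_1,\dots,\xi_d)$, of dimension
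$$\nu=n+(2n+p)d,$$
with equations
$$
\zeta_0=(\chi,v'),\qquad\zeta_k=2\xi_k-\zeta_{k-1},\qquad\dot\xi_k=\Omega(\zeta_{k-1}-\xi_k),\qquad\dot\chi=\sum_{k=0}^dG_{1,k}\zeta_k.\tag{15}
$$
This defines $\dot\xi=\mathbf A\xi+\mathbf Bv'$. For $\operatorname{Re}s\ge0$, the equation $s\xi=\mathbf A\xi+\mathbf Bv'$ is equivalent to $\mathcal N_1\zeta'=0$ together with $\xi_k=\rho z^{k-1}\zeta'$. In that case $\zeta_k=z^k\zeta'$.

Choose any real symmetric block matrix $\Gamma$ such that
$$
\sum_{j,k=0}^d\Gamma_{jk}z^{k-j}=\Pi_1,\qquad\Gamma\succeq\frac{\varepsilon^2}{4(d+1)}I.\tag{16}
$$
Such a matrix exists, even with twice this lower bound. To see this, apply the matrix Fejér–Riesz theorem to $\Pi_1-\varepsilon^2I/2$, take the real part of the resulting Gram matrix, and add $\varepsilon^2I/(2d+2)$. Also $|\Gamma|\lesssim1$, since $\sum\Gamma_{kk}$ is the mean of $\Pi_1$ over $|z|=1$.

When $\xi=0$ we have $\zeta_k=(-1)^k(0,v')$. Evaluating (16) at $z=-1$ therefore shows that
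$$\sum\zeta_j^*\Gamma_{jk}\zeta_k=\xi^*Q_0\xi+2\operatorname{Re}\xi^*\mathbf Nv'+|v'|^2$$
for some $Q_0$ and $\mathbf N$. Subtracting $2|w'|^2$ gives a form $q_1(\xi,v')$ as in Section II, with $Q=Q_0-\mathbf NJ\mathbf N^T$. It agrees with $q_1(\zeta')$ along solutions on the axis.

Since $|\xi|^2\le2\sum|\zeta_k|^2$, we have
$$Q\succeq Q_0-\mathbf N\mathbf N^T\succeq\Lambda^{-c}I,\qquad q_1(\xi,v')\ge\Lambda^{-c}|\xi|^2\ \text{ when }w'=0 .$$
The matrices $\mathbf A,\mathbf B,\mathbf N,Q$ all have norm $\lesssim1$.

The synthesis LMI, in the symmetric $\nu\times\nu$ variable $P$, is
$$
P\succeq\eta I,\qquad\begin{bmatrix}\hat AP+P\hat A^T-S+\eta I&P\\P&-Q^{-1}\end{bmatrix}\preceq0,\qquad\eta=\Lambda^{-c_0}.\tag{17}
$$
Its second inequality is equivalent to $\mathcal R(P)+\eta I\preceq0$. The absolute constant $c_0$ is fixed in the next proof.

## VI. Necessity of the LMI

**Lemma 7.** Suppose the first equation of (6) for the normal form has a solution with gain at most $1-\varepsilon$. Then (17) is feasible, even with $2\eta$ in place of $\eta$.

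*Proof.* Let $\Phi=[\Phi_x;\Phi_u;I]$, so that $\mathcal N\Phi=0$. On the axis, $q(\Phi w)\le-\varepsilon|w|^2$. Also $\|\Phi_x\|_\infty\le1/\varepsilon$ and $\|\Phi_u\|_\infty\le1$.

The last block of $\mathcal U^{-1}\Phi$ is within $O(\delta)$ of the last block of $W[\Phi_u;I]$, and hence within $1/2$ of $I$. Multiplying on the right by its inverse gives $\Phi'=[\Phi'_\chi;U;I]$, where $\Phi'_\chi,U\in\mathcal H_0$ have norm $\lesssim1$. Lemma 6 gives
$$\mathcal N_1\Phi'=0,\qquad q_1(\Phi'w)\le-\Lambda^{-c}|w|^2 .$$
Adjoining the states $\xi_k$ produces the pair $\Xi,U$ of Lemma 1.

We next construct $\Xi_0,U_0$. The function $Z=-\mathcal U^{-1}[0;0;B_1^{-1}]$ satisfies $\mathcal N_1Z=I$. Subtract $\Phi'$ times its last block. The result lies in $\mathcal H_0$, has norm $\lesssim1$ and zero last block, and is a response to a disturbance in the equation for $\chi$.

For disturbances $\theta_k$ in the other equations of (15), first put $\zeta_0=0$ and solve
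$$\zeta_k=z\zeta_{k-1}+2\theta_k/(s+\Omega).$$
Since $|z|\le1$, these responses lie in $\mathcal H_0$ and have norm $\lesssim1$. They leave a residual in the equation for $\chi$, which we cancel using the previous response. Thus $\Xi_0,U_0$ exist and have norm $\lesssim1$.

The form in Lemma 1 is now at most
$$-\Lambda^{-c}|w|^2+\Lambda^c\alpha|w||\theta|+(\Lambda^c\alpha^2-1)|\theta|^2 .$$
It is negative definite for some $\alpha=\Lambda^{-c'}$. Hence there is $P\succ0$ with $\mathcal R(P)\preceq-\alpha^2I$, and $|P|\lesssim1$ by (4). Since $\mathcal R(P+2\eta I)-\mathcal R(P)=O(\eta)$, the matrix $P+2\eta I$ has the required properties for a large absolute $c_0$. ∎

## VII. Controller Reconstruction

Suppose that (17) is feasible, and take $Y$, $X$ and $F$ from Lemma 2. Then $|X|\le1/\eta$, and $|Y|\lesssim1$ by (4). The resolvent of $\mathbf A+\mathbf BF$ is therefore $O(1)$ on $\operatorname{Re}s\ge0$. So is that of $\mathbf A+\mathbf B_2F_u$, by (5) and by (3) with $v=(F_u\xi,0)$.

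Define
$$L_1(s)\zeta'=v'-F\xi,\qquad\xi=(\chi,\rho\zeta',\dots,\rho z^{d-1}\zeta').$$
By (3),
$$q_1(\zeta')=|L_1\zeta'|_J^2\qquad\text{for }\zeta'\in\ker\mathcal N_1(i\omega).\tag{18}$$

Let $L=L_1\mathcal U_0^{-1}$, and write its first $p$ rows as $L^u=[L_x,L_u,L_w]$. Then $L_u(\infty)=I$ and $L_w(\infty)=0$. The solutions of $\mathcal N\zeta=0$ are $\zeta=\Theta(x,u)$, where
$$\Theta(x,u)=\big(x,\;u,\;B_1^{-1}((sI-A)x-B_2u)\big).$$
The natural control law is therefore $L^u\Theta(x,u)=0$. This law has infinite memory in both $x$ and $u$. We show that only the last $\tau_K$ time units of $x$ matter.

**Lemma 8.** There are a matrix $K_0$ and integrable causal kernels $k,k_u$, with transforms $\hat k,\hat k_u$, such that $L^u\Theta=[-K_0-\hat k,\;I+\hat k_u]$ and
$$\int_{\tau_K}^\infty|k|+\int_0^\infty|k_u|\lesssim\delta^{1/4}.$$

*Proof.* *Step 1: regularity.* For the transform $m$ of a measure, let $\|m\|_\flat$ be the integral of $1+|t|$ against its variation. This norm is submultiplicative. Call a causal function *regular* if it equals $f_0+f_1\rho+\rho^2m$ with $|f_0|,|f_1|,\|m\|_\flat\lesssim1$. The product of two regular functions is regular, and $\psi$ is regular.

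For $j\le d$, the function $z^j-(-1)^j$ and its first two derivatives have norm $\lesssim1$ in $L_2(i\mathbb R)$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|z^j\|_\flat\lesssim1$. Applying
$$z^j=(-1)^j+2\rho\sum_{i<j}(-1)^{j-1-i}z^i$$
twice shows that $z^j$ is regular. Hence $L_1$ is regular.

The function $E^*E-V^*JV$ is a series of atoms of order at least two, with weighted coefficient sum at most 1. By the proof of (10), $V$ is a series in such atoms, $\rho$ and $\rho^*$, with weighted sum at most 2. Since $\rho^*=\rho(2\rho^*-1)$, an atom of order at least two equals $\rho^2m$, with $\|m\|_\flat$ at most 16 times its weight. Also $\rho^*=-\rho+2\rho\rho^*$. Hence $W$ is regular.

It follows that $L_u$ and $L_w$ are regular. We have $L_w(\infty)=0$ and $s\rho=\Omega(1-\rho)$. So both blocks of
$$L^u\Theta=[L_x+L_wB_1^{-1}(sI-A),\;L_u-L_wB_1^{-1}B_2]$$
have the form $f_0+\rho m$ with $\|m\|_\flat\lesssim1$. This defines $K_0$, $k$ and $k_u$. Both kernels have total variation $\lesssim1$ and first absolute moment $\lesssim1$.

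*Step 2: a second expression for $L$.* Let $\Psi_1\in\mathcal H$ be the response of $\zeta'$ to $e$ under the feedback $v'=F\xi+e$, and let $\Psi=\mathcal U\Psi_1$. Then $\|\Psi\|_\infty\lesssim1$. By (14) and (18), $\Psi^*\Pi\Psi=J+O(\delta)$ on the axis.

Every $\zeta\in\ker\mathcal N(i\omega)$ equals $\Psi e$, where $e=L_1\mathcal U^{-1}\zeta=L\zeta+O(\delta)|\zeta|$. Therefore
$$L\Theta=J\Psi^*\Pi\Theta+O(\delta)(1+|\omega|).\tag{19}$$
The functions $\Psi^*$ and $C^*$ are bounded and analytic in the left half-plane. So each block column of $J\Psi^*\Pi\Theta$ has the form $e^{-hs}g(s)$, where $g$ is analytic there and grows at most linearly. Here $h=\tau_K$ for the $x$ column and $h=0$ for the $u$ column.

*Step 3: the tails.* Let $k_\circ$ be either kernel, with its corresponding $h$. Let $\beta$ be the kernel of $(1-\vartheta s)^{-3}$, where $0<\vartheta<1$. It is a probability density on $(-\infty,0]$ with mean $-3\vartheta$.

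Multiply (19) by $(1-\vartheta s)^{-3}$ and invert the transform at a time $t>h$. The constant term contributes nothing. The term containing $g$ also vanishes, by closing the contour to the left. Thus $|(\beta*k_\circ)(t)|\lesssim\delta/\vartheta^2$.

By Step 1, $\|k_\circ-\beta*k_\circ\|_{L_1}\lesssim\vartheta$ and $\int_{1/\vartheta}^\infty|k_\circ|\lesssim\vartheta$. Hence $\int_h^\infty|k_\circ|\lesssim\delta/\vartheta^3+\vartheta$. Take $\vartheta=\delta^{1/4}$. ∎

**Lemma 9.** The controller
$$u(t)=K_0x(t)+\int_0^{\tau_K}k(\theta)x(t-\theta)\,d\theta\tag{20}$$
exponentially stabilizes the normal form with gain at most $1+\varepsilon$. So does every controller (2) whose transfer function is within $\delta^{1/4}$ of that of (20) on $\operatorname{Re}s\ge0$.

*Proof.* Let $\zeta$ solve the closed-loop equations at a point with $\operatorname{Re}s\ge0$. Put $\zeta'=\mathcal U^{-1}\zeta$ and $e=u'-F_u\xi$. Lemmas 6 and 8 give $|e|\lesssim\delta^{1/4}|\zeta'|$.

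The resolvent bound for $\mathbf A+\mathbf B_2F_u$ gives $\zeta'=T_1(s)w'+O(|e|)$, where $T_1\in\mathcal H$ has norm $\lesssim1$. On the axis and with $e=0$, (18) gives $q_1\le0$, and then (13) gives $|v'|\le2|w'|$. By the maximum principle, the $v'$ rows of $T_1$ have norm at most 2 throughout the half-plane.

Suppose that $w=0$. Since $v=W^{-1}v'+O(\delta)|\zeta'|$, we have
$$|w'|\le\tfrac14|v'|+O(\delta)|\zeta'|\le\tfrac12|w'|+O(\delta^{1/4})|\zeta'| .$$
It follows that $|\zeta'|\lesssim\delta^{1/4}|\zeta'|$, so $\zeta'=0$. This proves stability.

For general $w$ and $s=i\omega$, (14) and (18) give
$$q(\zeta)\le|e|^2+O(\delta)|\zeta|^2\le\Lambda^c\delta^{1/2}|\zeta|^2 .$$
Since $\varepsilon^2|\zeta|^2\le q(\zeta)+2|w|^2$, we obtain $q(\zeta)\le\varepsilon|w|^2$ when $c_1$ is large. This is the gain bound. ∎

## VIII. A Necessary and Sufficient LMI Condition for Multi-Delay Systems

We return to the original plant, to the bound $M$ in (7), and to the ordinary meaning of $O(\cdot)$.

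**Theorem 10.** Suppose that $D_2$ has full column rank and $\gamma>|D_1|$, and let $\mu\in(0,\frac12]$. Form the LMI (17), with $\varepsilon$ as in Lemma 3. Its variable has order
$$\nu=O\big((n+p)M^c\log^2(M/\mu)\big)$$
for an absolute constant $c$, whatever the number and values of the delays in $[0,1]$. Furthermore:

1. If (17) is feasible, then (20) yields a controller of the form (2) which exponentially stabilizes (1), with closed-loop $L_2$ gain less than $\gamma$.
2. If $\gamma$ has margin $\mu$, then (17) is feasible.

In particular, $\gamma>\gamma_*$ if and only if (17) is feasible for some $\mu$.

*Proof.* The normal form has data bound $M^c$, and $r=O(\log(M/\mu))$. The order estimate follows from the definitions of $d$ and $\nu$. Part 1 follows from Lemmas 9 and 3(a). Part 2 follows from Lemmas 3(b) and 7. ∎

No assumption on invariant zeros is needed here. When (8) also holds, an order proportional to $\log^2(1/(\gamma-\gamma_*))$ suffices as $\gamma\downarrow\gamma_*$, provided that $\gamma_*>|D_1|$.

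**Corollary 11.** Let $D_2$ be arbitrary, and let $M$ bound the entries of (7) other than the last two. If $\gamma$ has margin $\mu$, append $\mu^2u/2$ to the output and form (17) with margin $\mu/2$. This LMI is feasible, has order at most $(n+p)(M/\mu)^c$, and yields a stabilizing controller (2) for (1) with gain less than $\gamma$. Thus $\gamma_*$ is always the infimum of the gains of stabilizing controllers (2).

*Proof.* The new output increases $\|T\|_\infty$ by at most $\mu/2$. Since $T(\infty)=D_1$, we have $\gamma-|D_1|\ge\mu$. Apply Theorem 10 with a data bound $O(M/\mu^2)$, and then discard the new output. ∎

## IX. Computational Complexity

The order of (17) does not involve $K$, but the cost of computing its coefficients does. Let the data and $\gamma$ be rational, with total bit length $\mathcal L$.

### A. An Algorithm

**Theorem 12.** Under the hypotheses of Theorem 10, there is a deterministic algorithm with running time
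$$\operatorname{poly}\big(\mathcal L,M,\log(1/\mu)\big)\cdot\exp\Big(O\big(\sqrt{\log(2K)\log(1/\mu)}\big)\Big)$$
which does one of two things. It either returns a stabilizing controller (2), with piecewise polynomial $K_2$ and gain less than $\gamma$, or reports correctly that $\gamma$ does not have margin $\mu$.

*Proof.* We use the notation of Sections IV–VII. The matrices of the normal form can be computed to any polynomial number of digits in polynomial time. The only costly step is to approximate the kernel of $V$ in $L_1$ with error $2^{-c'r}$, for a given constant $c'$.

*Step 1: a mesh.* Fix an integer $\ell$ with $1\le\ell\le r$. Partition $[-t_0,t_0]$ by the points of $\Sigma_\ell\cup\vartheta\mathbb Z$. Let $\varpi$ be the $L_2$ projection onto piecewise polynomials of degree less than $\ell$ on this mesh, extended by zero. For matrices we use the Frobenius norm in $L_2$.

Since $s\rho=\Omega(1-\rho)$ and $s\rho^*=\Omega(\rho^*-1)$, differentiating the kernel of an atom gives $\Omega$ times the difference of two shifted probability laws. The exponent sum of each is lower by at most one. A Dirac mass can therefore appear within $\ell$ differentiations only if the atom has order at most $\ell$. In that case the mass sits at a point of $\Sigma_\ell$.

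All the densities involved are bounded by $\Omega$. So, on every open cell, the $\ell$-th derivative of the kernel is bounded by $\Omega(2\Omega)^\ell$. Taylor's theorem and the exponential weight now give, for $f\in\mathfrak A$ without constant term,
$$
\|f-\varpi f\|_{L_2}\le\sqrt{\mathcal L}\,\Big(\sqrt{2t_0}\,\Omega(2\Omega\vartheta)^\ell+\sqrt{\Omega e^{-t_0}}\Big)\|f\| .\tag{21}
$$
Here $\mathcal L$ serves as a bound on the dimensions. For any constant $c''$, we can make the coefficient in (21) at most $2^{-c''r}/\sqrt{t_0}$, with $t_0=O(r+\log\mathcal L)$. The number of cells is then at most
$$(2K+1)^\ell+\operatorname{poly}(\mathcal L,\Omega)\,2^{O(r/\ell)}.\tag{22}$$

*Step 2: the iteration.* Compute $E=\sum_j\psi C(\psi A)^jB$ using $O(r)$ terms. Then perform $O(r)$ iterations of the contraction in Lemma 4, starting from zero. Apply $\varpi$ and round after every product. The mesh is symmetric and contains 0, so adjoints and $[\cdot]_+$ need no projection.

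Every exact intermediate quantity belongs to $\mathfrak A$, has no constant term, and has norm at most one. Suppose that $\tilde f$ and $\tilde g$ approximate two of them with $L_2$ errors $e_f$ and $e_g$. Young's inequality gives
$$\|f*g-\tilde f*\tilde g\|_{L_2}\le e_f+e_g+\big(\sqrt{2t_0}\,e_f+e^{-t_0}\big)e_g .$$
As long as the errors are below $1/\sqrt{2t_0}$, each operation multiplies them by at most a constant and adds the error (21). The single multiplication by $B$ costs a further factor $M$. The total amplification is $2^{O(r)}$. A sufficiently large $c''$ therefore gives the required $L_1$ accuracy.

Each operation is a convolution or projection of rational piecewise polynomials. Its cost is polynomial in (22), $\mathcal L$ and $r$.

*Step 3: the LMI.* We can now evaluate $W$, $R$ and $E$ in the right half-plane. The trapezoidal rule on $|z|=1-1/d$, with $O(dr)$ nodes, gives the Taylor coefficients required by $\mathsf P$ to the accuracy allowed in Section V.

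The feasible set of (16) is bounded by $\Lambda^c$ and contains a ball of radius $\Lambda^{-c}$ relative to its affine constraints. The feasible set of (17) is bounded by $\Lambda^c$, by (4). If $\gamma$ has margin $\mu$, Lemma 7 shows that it too contains such a ball. The ellipsoid method [20] therefore finds $\Gamma$ in polynomial time, and then either solves (17) or excludes the margin.

If (17) is solved, maximize $\operatorname{tr}P$ subject to $\mathcal R(P)\preceq0$. Every feasible $P$ satisfies $P\preceq Y$, so the error in the trace bounds $|Y-P|$. This gives $F$ to accuracy $2^{-c'r}$.

*Step 4: the gains.* The kernels of $L_x$ and $L_w$ on $[0,2]$ are obtained from those of $V$, $\psi$ and the $z^j$ by convolution and shifts. We compute them in $L_1$ to accuracy $\delta^2$, replacing exponential polynomials by Taylor polynomials where needed.

The controller also requires the initial value and the derivative of the kernel of $L_w$. By Step 1 of Lemma 8, that derivative has variation at most $\Lambda^c$ on $(0,\infty)$. An average over $[0,\delta]$ and a difference quotient with step $\delta$ recover these two quantities within $\Lambda^c\delta$, the derivative in $L_1$. Lemma 9 permits this error, as well as the rounding in the conversion from $\bar u$ to $u$.

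Finally, choose $\ell=\lceil\sqrt{r/\log(2K+1)}\,\rceil$ in (22). Since $r=O(\log M+\log(1/\mu))$ and $\sqrt{\log(2K)\log M}\le\log(2KM)$, the stated bound follows. ∎

Suppose in addition that $\kappa$ is as in (8) and that $|D_1|+1/M\le\gamma_*\le M-1$. Then, for $\mu\le1/(3\kappa M)$, bisection computes $\gamma_*$ to within $O(\mu)$, together with an $O(\mu)$-suboptimal controller, in time of the same form.

### B. A Matching Lower Bound

ETH asserts that, for some $a>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{aN})$. The sparsification lemma [21] and the textbook reduction give the same conclusion for Subset Sum with $N$ integers of $O(N)$ bits. We also use the #P-completeness of counting Subset Sum solutions.

**Theorem 13.** Consider plants (1) with scalar $u$ and $w$, $D_1=0$, $D_2=(1,0)^T$ and $1\le\gamma_*\le2$, for which $M$ and $\kappa$ are bounded by a fixed polynomial in $n$. Computing $\gamma_*$ to within $\mu$, with $\mu$ given in binary, is #P-hard. Under ETH there is $c>0$ such that no deterministic algorithm does so in time
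$$\operatorname{poly}\big(\mathcal L,\log(1/\mu)\big)\cdot\exp\big(c\sqrt{\log(2K)\log(1/\mu)}\big).$$

*Proof.* Let $m_1,\dots,m_N$ be positive integers, and let $Z$ be the number of subsets whose sum is a target $m_0\ge1$. As in meet-in-the-middle algorithms, divide the indices into $k\le N$ groups of size at most $\lceil N/k\rceil$. Put
$$\Delta=\Big(1+\sum_{i=0}^Nm_i\Big)^{-1},\qquad h=\frac\Delta{k+3},$$
and define
$$
\begin{aligned}
a_j(s)&=\prod_{i\text{ in group }j}\tfrac12\big(1+e^{-s\Delta m_i}\big),\\
b(s)&=2^{-k-4}e^{-s\Delta m_0}\big(1-e^{-h(1-s)}\big)^{k+2}\big(1-e^{-h(1+s)}\big)^2 .
\end{aligned}
$$
After expansion, each is a combination of delays in $[0,1]$ whose coefficients have absolute sum at most one.

For $0<t\le\frac12$, consider the two plants
$$
\begin{gathered}
(s-1)x_0=u+w,\qquad(s+1)x_1=u,\qquad(s+1)x_{j+1}=a_j(s)x_j\quad(1\le j\le k),\\
y=\big(u,\;t(x_{k+1}\pm b(s)x_1)\big).
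\end{gathered}
$$
They have $n=k+2$ and $K\le k2^{\lceil N/k\rceil}+k+5$. The feedback $u=-2x_0$ stabilizes them. The output determines $u$, and the equations are triangular, so $M$ and $\kappa$ are polynomial in $k$.

*The optimal levels.* Let $\lambda=1/(s+1)$, $a=\prod a_j$ and $g_\pm=\lambda^{k+1}a\pm\lambda b$. Then $y=(u,tg_\pm u)$ and $|g_\pm|\le2$. The only constraint which (6) places on $\Phi_u\in\mathcal H_0$ is $\Phi_u(1)=-1$.

Let $H_\pm$ be the outer function with $|H_\pm|^2=1+t^2|g_\pm|^2$ on the axis and $H_\pm(1)>0$. It is bounded, bounded away from zero, and continuous up to the axis. The gain is $\|H_\pm\Phi_u\|_\infty\ge H_\pm(1)$. This bound is approached by
$$\Phi_u=-\frac{H_\pm(1)}{H_\pm(s)}\,\frac{\alpha+1}{\alpha+s}\qquad\text{as }\alpha\to\infty .$$
So the optimal levels $\gamma_\pm$ lie in $[1,2]$, and Poisson's formula gives
$$\log\gamma_\pm=\frac1{2\pi}\int|\lambda|^2\log\big(1+t^2|g_\pm|^2\big)\,d\omega .$$
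Using $0\le x-\log(1+x)\le x^2/2$, we obtain
$$
\big|\log(\gamma_+/\gamma_-)-4t^2\mathcal I\big|\le4t^4,\qquad\mathcal I=\frac1{2\pi}\int\lambda^{k+2}(\lambda^*)^2b^*a\,d\omega.\tag{23}
$$

*The integral counts solutions.* Let $\beta$ be the convolution of $k+2$ copies of $e^{-\theta}\mathbf 1_{[0,h]}$ and two copies of $e^{\theta}\mathbf 1_{[-h,0]}$. Then $\lambda^{k+2}(\lambda^*)^2b^*$ is $2^{-k-4}e^{s\Delta m_0}$ times the transform of $\beta$. Therefore
$$\mathcal I=2^{-k-4-N}\sum_{\mathcal S\subseteq\{1,\dots,N\}}\beta\Big(\Delta\big(m_0-\textstyle\sum_{i\in\mathcal S}m_i\big)\Big).$$
The continuous function $\beta$ is supported in $[-2h,(k+2)h]\subset(-\Delta,\Delta)$. Hence $\mathcal I=\iota Z$, where $\iota=2^{-k-4-N}\beta(0)$.

The number $\beta(0)$ is an explicit integral of exponential polynomials and can be computed to any polynomial number of digits. Moreover,
$$\beta(0)\ge\int_0^he^{-2\theta}\frac{\theta^{k+2}}{(k+1)!}\,d\theta\ge\frac{e^{-2}h^{k+3}}{(k+3)!}.$$

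Choose powers of two $t$ and $\mu$ with $t^2\in[\iota/100,\iota/16]$ and $\mu\in[t^2\iota/100,t^2\iota/16]$. Round the coefficients of $b$ toward zero, with total error at most $\iota/100$. This changes $\mathcal I$ by at most $\iota/100$. By (23), approximations of $\gamma_\pm$ within $\mu$ then determine $Z$. If the integers have $N_b$ bits, then
$$\log(1/\mu)=O\big(N+k(N_b+\log N)\big).$$

Taking $k=N$ gives a polynomial reduction and proves #P-hardness.

Now take $N_b=O(N)$ and $k=\lceil\sqrt N\rceil$. Then $\mathcal L=2^{O(\sqrt N)}$, $\log(2K)=O(\sqrt N)$ and $\log(1/\mu)=O(N^{3/2})$. An algorithm with the stated running time would solve Subset Sum in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts ETH. ∎

## X. Conclusion

$H_\infty$ state-feedback synthesis for system (1) is characterized exactly by LMIs whose order involves the delayed terms only through the total size of their coefficients. For regular plants the order is quadratic in the number of correct digits, and the controller has the usual finite-memory form. The number of delays affects only the cost of evaluating the coefficients and gains. Under ETH, the exponent of that cost is determined up to a constant factor. We have not addressed output feedback, input delays, or the best possible order for singular plants.

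## References

[1] M. M. Peet, "A convex solution of the $H_\infty$-optimal controller synthesis problem for multidelay systems," *SIAM J. Control Optim.*, vol. 58, 2020. Numbering follows arXiv:1806.08071.

[2] S. Shivakumar, A. Das and M. M. Peet, "Dual representations and $H_\infty$-optimal control of partial differential equations," arXiv:2208.13104.

[3] Q. Feng, W. X. Zheng, X. Wang and F. Xiao, "Robust control of general linear delay systems under dissipativity: Part I," arXiv:2504.00165.

[4] M. Bajodek, A. Seuret and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423.

[5] B. van Keulen, *$H_\infty$-Control for Distributed Parameter Systems: A State-Space Approach*. Birkhäuser, 1993.

[6] K. Ito and K. A. Morris, "An approximation theory of solutions to operator Riccati equations for $H^\infty$ control," *SIAM J. Control Optim.*, vol. 36, 1998.

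[7] E. Provoost and W. Michiels, "Computing and optimizing the $H^2$-norm of delay differential algebraic systems," arXiv:2603.10734.

[8] O. Toker and H. Özbay, "Complexity issues in robust stability of linear delay-differential systems," *Math. Control Signals Systems*, vol. 9, 1996.

[9] M. G. Safonov, D. J. N. Limebeer and R. Y. Chiang, "Simplifying the $H^\infty$ theory via loop-shifting, matrix-pencil and descriptor concepts," *Int. J. Control*, vol. 50, 1989.

[10] B. Bamieh and J. B. Pearson, "A general framework for linear periodic systems with applications to $H^\infty$ sampled-data control," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[11] K. Clancey and I. Gohberg, *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.

[12] M. Green, K. Glover, D. Limebeer and J. Doyle, "A $J$-spectral factorization approach to $H_\infty$ control," *SIAM J. Control Optim.*, vol. 28, 1990.

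[13] P. M. Mäkilä and J. R. Partington, "Laguerre and Kautz shift approximations of delay systems," *Int. J. Control*, vol. 72, 1999.

[14] X. Li and C. E. de Souza, "Criteria for robust stability and stabilization of uncertain linear systems with state delay," *Automatica*, vol. 33, 1997.

[15] A. Bellen and M. Zennaro, *Numerical Methods for Delay Differential Equations*. Oxford University Press, 2003.

[16] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[17] P. P. Khargonekar, I. R. Petersen and M. A. Rotea, "$H_\infty$-optimal control with state-feedback," *IEEE Trans. Automat. Control*, vol. 33, 1988.

[18] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[19] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[20] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

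[21] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, vol. 63, 2001.
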